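# The Order of Convergence of Newton's Method for Best Interpolation in a Strip

Claude

*Autonomous unpublished manuscript*

**Abstract.** H.-D. Qi proved local superlinear convergence of Newton's method for best interpolation from the positive cone of $L^2$, and left interpolation in a strip as an open problem. We extend his theorem to two-sided pointwise bounds in the Sobolev spaces $W^{r,2}[a,b]$ and determine the order of convergence. Suppose that $r\ge2$, that the obstacles are separated and are polynomials of degree at most $2r-1$ between the knots, and that the data lie strictly inside the strip. Then Newton's method converges locally with Q-order at least $1+1/(2r-3)$. In particular, it converges quadratically for cubic splines. Neither strict complementarity nor nondegeneracy of the contact points is assumed. For every $r\ge 2$, a problem with clamped ends attains this order exactly. For $r=2$ and obstacles that are merely $C^\infty$, suitable generalized Jacobians can make the method cycle arbitrarily close to the solution.

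**AMS subject classifications.** 41A29, 49M15, 65D07, 90C34

## 1 Introduction

Best interpolation in a strip is the problem

$$\begin{aligned}&\text{minimize}&&\|f^{(r)}\|_2\\ &\text{subject to}&& f(t_i)=y_i,\quad i=0,\dots,m,\\ &&&\phi\le f\le\psi\ \text{ on }[a,b],\quad f\in W^{r,2}[a,b],\end{aligned}\tag{1}$$

where $a=t_0<\dots<t_m=b$, $m+1\ge r$, the obstacles $\phi<\psi$ are continuous, and $\phi(t_i)<y_i<\psi(t_i)$. The classical case is $r=2$ with piecewise linear obstacles. Problem (1) is an instance of

$$\min\{\tfrac12\|x-x^0\|^2\mid x\in C,\ Ax=d\},\tag{2}$$

where $C$ is a closed convex subset of a Hilbert space $X$ and $A:X\to\mathbb R^n$ is bounded and linear. Let $P_C$ be the projection onto $C$. If $d\in\operatorname{ri}AC$, then the equation

$$F(\lambda):=AP_C(x^0+A^*\lambda)=d\tag{3}$$

has a solution $\lambda^*$, and $P_C(x^0+A^*\lambda^*)$ solves (2) [9, Theorems 3.2 and 3.12]. We study Newton's method

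$$\lambda^{k+1}=\lambda^k-V_k^{-1}\big(F(\lambda^k)-d\big),\tag{4}$$

in which $V_k$ is a generalized Jacobian of $F$ at $\lambda^k$.

The convergence theory of (4) was developed for pointwise bounds in $L^2$. Irvine, Marin and Smith [14] proposed the method for convex best interpolation, where Dontchev, Qi and Qi proved superlinear [12] and then quadratic [13] convergence. Qi [18, Theorem 4.12] obtained superlinear convergence for the positive cone with general $x^0$ and $A$. Semismoothness of the underlying integral functions was studied further in [19], and a fractional order for trigonometric moments was proved in [22]. All these results use the pointwise formula for $P_C$. There is no such formula for (1), and [18, Section 5] asks how to design and analyze Newton's method in that case.

The solutions of (1) have been described, and algorithms proposed, by Opfer and Oberle [16, 17], Dontchev [10], Andersson and Elfving [1], and Dontchev and Kolmanovsky [11]. We know of no convergence order for (4) that covers degenerate contact with the obstacles. The reduction method of semi-infinite programming [4] requires nondegenerate contact points. Christof and Wachsmuth [6, 7] proved Newton differentiability for obstacle problems in $H^1$, using order and polyhedricity properties that are not available for $r\ge2$. Semialgebraic Lipschitz maps are semismooth of some positive order [3], but that theorem does not identify the order.

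Our main result is Theorem 4.6. It treats pointwise bounds in spaces of every order $r\ge0$, under a surjectivity condition that holds automatically for (1).

* For $r\ge2$ and data that are polynomials of degree at most $2r-1$ near the contact set, the order is at least $1+1/(2r-3)$, whatever the type of contact. With $r=2$ this settles the strip problem of [18] for piecewise linear, and even piecewise cubic, obstacles.
* For $r\ge2$, data of class $C^{2r-1}$ near the contact set, and contact of order at most $M_0\le 2r-2$, the order is at least $1+1/(M_0-1)$.
* For $r\le1$ the convergence is superlinear without further smoothness of the data. This part covers the setting of [18, Theorem 4.12]. It is essentially known [7, 18, 19], and we include short proofs for completeness.

The first two orders are attained (Proposition 4.7), and the third statement fails for $r=2$ (Proposition 4.8). The main difficulty is that a degenerate contact point may split into several when $\lambda$ is perturbed. We handle this by expanding the Newton remainder in divided differences at the perturbed contact points.

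Section 2 describes the projection, and Section 3 collects two tools. Section 4 contains the Newton matrix, the convergence analysis, the examples and a globalization. Section 5 lists some remaining questions.

## 2 Strips in Hilbert Space

For $r=0$ let $X=L^2[a,b]$, and let $\phi<\psi$ be measurable.

For $r\ge1$ consider the continuous functions on $[a,b]$ that belong to $W^{r,2}$ on each $[t_{i-1},t_i]$. Their one-sided derivatives of order less than $r$ at the knots are called *knot data*. Let $X$ be a subspace defined by homogeneous linear conditions on the knot data, with inner product

$$\langle u,v\rangle=\int_a^bu^{(r)}v^{(r)}\,dt+Q(u,v).$$

Here $Q$ depends only on the knot data, and the resulting norm is required to be equivalent to the piecewise $W^{r,2}$ norm. Let $\phi<\psi$, with $\phi$ upper and $\psi$ lower semicontinuous.

In both cases the values $\phi=-\infty$ and $\psi=+\infty$ are allowed. We assume that $C=\{x\in X\mid\phi\le x\le\psi\}$ is nonempty, and write $Ax=(\langle a_1,x\rangle,\dots,\langle a_n,x\rangle)$. For $\lambda\in\mathbb R^n$ put

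$$z=x^0+A^*\lambda,\qquad x=x(\lambda)=P_C(z),\qquad \nu=x-z,$$

and let $K(\lambda)$ be the set where $x$ touches an obstacle. Values at a solution $\lambda^*$ of (3) carry a star, and

$$h=\lambda-\lambda^*,\qquad\delta=|h|,\qquad e=x-x^*.$$

Thus $\|e\|\le\|A\|\delta$. We take $\delta$ to be small. Constants implied by $O$, $\lesssim$ and $\asymp$ may depend on the problem and on $\lambda^*$, but not on $\lambda$.

**Assumption 2.1** *The point $\lambda^*$ solves (3). If $r=0$, then $a_1,\dots,a_n$ are linearly independent on $[a,b]\setminus K^*$. If $r\ge1$, then $K^*$ contains no knot, and $A$ maps the functions in $X$ that vanish near $K^*$ onto $\mathbb R^n$.*

For the positive cone of $L^2$, this says that the Newton matrix of [18] is positive definite at $\lambda^*$. The proof of [18, Theorem 4.12] rests on the same property.

**Assumption 2.2** *(For $r\ge2$.) One of the following holds.*

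*(P) Near each point of $K^*$, the functions $x^0,a_1,\dots,a_n$ and the obstacle touched there are polynomials of degree at most $2r-1$. In this case put $\gamma=1/(2r-3)$.*

*(S) Near each point of $K^*$ these functions are of class $C^{2r-1}$, and the difference between $x^*$ and the obstacle has a zero of order at most $M_0$, where $2\le M_0\le2r-2$ is even. In this case put $\gamma=1/(M_0-1)$.*

**Illustration to problem (1).** Let $r\ge2$, and let the obstacles be polynomials of degree at most $2r-1$ between the knots. Take

$$X=W^{r,2}[a,b],\quad Q(u,v)=\sum_iu(t_i)v(t_i),\quad Ax=(x(t_i))_i,\quad x^0=0,\quad d=y.$$

Since $Q(x,x)$ is constant on the feasible set, (2) is equivalent to (1).

For $r=2$ and $m\ge2$ there is a more economical formulation, in the spirit of [1, 10]. Let $L$ be the piecewise linear interpolant, put $x=f-L$, and subtract $L$ from the obstacles. Define $X$ by $x(t_i)=0$ for all $i$, and take $Q=0$, $x^0=0$ and

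$$(Ax)_i=x'(t_i-)-x'(t_i+),\qquad d_i=L'(t_i+)-L'(t_i-),\qquad 0<i<m.$$

Now $P_C$ acts on each knot interval separately.

In both formulations $a_\ell^{(2r)}=0$ between the knots. Moreover, $A$ maps the functions supported in any neighborhood of the knots onto $\mathbb R^n$. A partition of unity gives a smooth interpolant strictly between the obstacles, so $d\in\operatorname{int}AC$ and $\lambda^*$ exists. The data lie strictly inside the strip, so $K^*$ contains no knot. Hence Assumptions 2.1 and 2.2(P) hold.

We return to the general setting, under Assumption 2.1. For $r\ge1$ the map $\lambda\mapsto x(\lambda)$ is continuous in the uniform norm. Hence $K(\lambda)$ lies in any prescribed neighborhood of $K^*$ when $\delta$ is small. The variational inequality for $P_C$ shows that $\langle\nu,q\rangle=0$ whenever $q$ vanishes near $K(\lambda)$.

For the rest of this section let $r\ge2$. Cover $K^*$ by the interiors of finitely many disjoint compact intervals $J$, called *windows*. We choose them so that they contain no knot and $x^*$ touches exactly one obstacle in each. After a change of sign within the window, we may assume that this is the lower obstacle. Put $g=x-\phi\ge0$ on $J$. The variational inequality gives a measure $\mu\ge0$, supported in $\{g=0\}$, such that

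$$\langle\nu,q\rangle=\mu(q):=\int q\,d\mu\qquad\text{for }q\in X\text{ supported in }J.\tag{5}$$

Thus $(-1)^r\nu^{(2r)}=\mu$, and on $J$

$$x(t)=z(t)+\pi(t)+\mu\big(E(t-\cdot)\big),\qquad E(s)=\frac{(-1)^rs_+^{2r-1}}{(2r-1)!},\tag{6}$$

where $\pi$ is a polynomial of degree at most $2r-1$.

Now impose Assumption 2.2, and take the windows so small that its regularity conditions hold throughout them. By (6), $g^{(2r-2)}$ is Lipschitz. Structural results of the following kind go back to [10, 16, 17].

**Lemma 2.3** *Under (P), the support of $\mu$ has at most $r$ points in $J$. If $g,g',\dots,g^{(2r-2)}$ have a common zero, then $r$ is even and*

$$g(t)=c_-(\alpha-t)_+^{2r-1}+c_+(t-\beta)_+^{2r-1}\quad\text{on }J,\qquad\alpha\le\beta,\quad c_\pm>0.\tag{7}$$

**Proof.** Suppose that $\tau_1<\dots<\tau_{r+1}$ lie in the support. Then the divided difference $g[\tau_1,\tau_1,\dots,\tau_r,\tau_r,\tau_{r+1}]$ is zero. By (6) it is a nonzero multiple of $\mu(B)$, where $B\ge0$ is the B-spline with these knots. This is impossible, because $B>0$ near $\tau_2$.

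Let $s_0$ be a common zero. The function $(-1)^rg^{(2r-2)}$ is convex. By Taylor's formula, $g(t)$ is an integral of $g^{(2r-2)}$ between $s_0$ and $t$ with a positive weight.

If $r$ were odd, the concave function $g^{(2r-2)}$ would be nonpositive on one side of $s_0$. So would $g$, whereas $g>0$ at both ends of $J$. Hence $r$ is even and $g^{(2r-2)}$ is convex. If it were negative at some $t$, it would be negative between $s_0$ and $t$, giving $g(t)<0$. So it is nonnegative, and its zero set is an interval $[\alpha,\beta]$ containing $s_0$. Outside this interval $g>0$, so $\mu=0$ there and $g^{(2r-2)}$ is affine on each side. This gives (7). $\square$

After subdividing and shrinking, every window is therefore of one of two types.

* In an *arc window*, $g^*$ has the form (7) with $\alpha<\beta$.
* In a *point window*, $g^*$ has a single zero, which we translate to $0$. Either its order $M$ is even and at most $2r-2$, or $g^*$ has the form (7) with $\alpha=\beta=0$ and we put $M=2r-1$. In both cases

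$$(\operatorname{sgn}s)^kg^{*(k)}(s)\asymp|s|^{M-k}\qquad\text{for }s\in J\setminus\{0\},\quad k\le\min\{M,2r-2\}.\tag{8}$$

Let $\Sigma$ be the support of $\mu^*$ in $J$. It has at most two points. Put $D=\operatorname{dist}(\cdot,\Sigma)$, with $D\equiv1$ if $\Sigma$ is empty.

**Lemma 2.4** *In every window the following hold.*

*(i) $|(\mu-\mu^*)(q)|\lesssim\delta\|q\|_{W^{r,2}(J)}$.*

*(ii) $\|e\|_{C^{2r-3}(J)}\lesssim\delta$ and $\|e^{(2r-2)}\|_{C(J)}\lesssim\delta+\mu(D)\lesssim\delta^{1/2}$.*

*(iii) If $r$ is even, then $e^{(2r-2)}\ge-O(\delta)$ on $J$.*

*(iv) In a point window with $M\le2r-2$, the function $g$ has at most $M/2$ zeros.*

**Proof.** Let $\chi$ be a smooth cutoff supported in $J$ and equal to one near $K^*\cap J$. Then $(\mu-\mu^*)(q)=\langle e-A^*h,\chi q\rangle$, which gives (i). Taking $q(s)=\prod_{s'\in\Sigma}(s-s')^2$ yields $\mu(D^2)\lesssim\delta$, and hence $\mu(D)\lesssim\delta^{1/2}$.

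On a fixed interval at the left end of $J$ we have $\pi-\pi^*=e-A^*h$. The coefficients of $\pi-\pi^*$ are thus $O(\delta)$, and

$$e^{(k)}(t)=(\mu-\mu^*)\big(E^{(k)}(t-\cdot)\big)+O(\delta),\qquad k\le2r-2.$$

For $k\le2r-3$ the kernel has a Lipschitz derivative. It therefore differs by $O(D^2)$ from the polynomial interpolating its values and slopes on $\Sigma$. For $k=2r-2$ it differs by $O(D)$ from the polynomial interpolating its values. These bounds are uniform in $t$. Applying (i) to the interpolants proves (ii).

For (iii), choose a smooth $\chi_t$ with values in $[0,1]$ that equals one on $\Sigma\cap(-\infty,t)$ and zero on the rest of $\Sigma$. Three fixed functions suffice for all $t$. We have $(t-s)_+\ge(t-s)\chi_t(s)$, with equality on $\Sigma$. So $(\mu-\mu^*)((t-\cdot)_+)\ge-O(\delta)$ by (i).

In the situation of (iv), part (ii) and (8) give $g^{(M)}>0$ on $J$. Every zero of $g$ is at least double, so Rolle's theorem applies. $\square$

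## 3 Nonsmooth Equations and Divided Differences

The map $F$ is the gradient of the convex function $\theta(\lambda)=\frac12\|z\|^2-\frac12\operatorname{dist}(z,C)^2$. Its Jacobian is symmetric wherever it exists. Since projections are firmly nonexpansive,

$$(\lambda-\lambda')^T\big(F(\lambda)-F(\lambda')\big)\ge\|x(\lambda)-x(\lambda')\|^2.\tag{9}$$

Clarke's Jacobian $\partial F(\lambda)$ is the convex hull of the limits of $F'(\lambda')$ as $\lambda'\to\lambda$ [8]. It does not change if $\lambda'$ is required to avoid a given null set [21]. The Lipschitz map $x(\cdot):\mathbb R^n\to X$ is Fréchet differentiable almost everywhere [2, Chapter 6].

For a matrix $V$ define the remainder

$$\mathcal R(\lambda,V)=F(\lambda)-F(\lambda^*)-Vh.$$

A Newton step from $\lambda$ to $\lambda^+$ satisfies $\lambda^+-\lambda^*=-V^{-1}\mathcal R(\lambda,V)$. This gives the convergence principle of Kummer [15] and Qi and Sun [20].

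**Proposition 3.1** *Suppose that the matrices admitted in (4) have uniformly bounded inverses near $\lambda^*$. If $\mathcal R=o(\delta)$ uniformly over these matrices, then (4) converges locally Q-superlinearly. If $\mathcal R=O(\delta^{1+\gamma})$, it converges locally with Q-order at least $1+\gamma$.*

The second tool is the Hermite–Genocchi formula. For a multiset $S=\{s_0,\dots,s_k\}$ and $u\in C^k$,

$$u[S]=\int_{\vartheta_i\ge0,\ \sum\vartheta_i\le1}u^{(k)}\Big(s_0+\sum_{i=1}^k\vartheta_i(s_i-s_0)\Big)\,d\vartheta.\tag{10}$$

For divided differences and B-splines in general, see [5].

**Lemma 3.2** *Let $S$ have $k+1$ elements, $k\le2r-2$, and let $\rho>0$.*

*(a) In a point window let $k\le M$ and $S\subset J\cap[-\rho,\rho]$. Then $|g^*[S]|\lesssim\rho^{M-k}$. Suppose also that $|s_0|=\rho$. If $k$ is even, then $g^*[S]\gtrsim\rho^{M-k}$. There is a constant $\epsilon_0>0$ such that, if $k$ is odd and $s/s_0\ge-\epsilon_0$ for all $s\in S$, then $|g^*[S]|\gtrsim\rho^{M-k}$.*

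*(b) Let $u(s)=(-s)_+^{2r-1}$ and $S\subset[-\rho,\infty)$. Then*

$$0\le(-1)^ku[S]\lesssim\frac{\rho^{2r}}{\prod_{s\in S}(\rho+s_+)},$$

*and the last two quantities are comparable if $-\rho\in S$.*

**Proof.** (a) The upper bound follows from (8) and (10). Where $\sum\vartheta_i\le1/4$, the argument in (10) has the sign of $s_0$ and modulus at least $\rho/2$. This region contributes at least a constant times $\rho^{M-k}$ in modulus. For even $k$ the integrand is nonnegative everywhere. For odd $k$ we have $M-k\ge1$, and the contribution of opposite sign is $O((\epsilon_0\rho)^{M-k})$.

(b) The case $k=0$ is clear. Let $k\ge1$, and suppose first that $s_0=-\rho$. The integrand of $(-1)^ku[S]$ is a positive multiple of

$$\Big(\rho-\sum_{i\ge1}\vartheta_i(\rho+s_i)\Big)_+^{2r-1-k}.$$

This is at most $\rho^{2r-1-k}$, and it vanishes outside the box $\vartheta_i\le\rho/(\rho+(s_i)_+)$. It is at least $(\rho/2)^{2r-1-k}$ on the same box scaled by $1/(2k)$. Both bounds follow.

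For general $S$, either $\min S\ge0$ and $u[S]=0$, or we move the smallest point to $-\rho$. This does not decrease $(-1)^ku[S]$ and leaves the product unchanged. $\square$

## 4 Newton's Method and Its Order of Convergence

In Sections 4.1–4.3, Assumption 2.1 is in force, and so is Assumption 2.2 when $r\ge2$.

### 4.1 The Newton Matrix

Let $r\ge2$. We call the support points of the measures $\mu$ *nodes*. By Lemmas 2.3 and 2.4 there are finitely many. Denote them by $\tau_j$ and their masses by $\mu_j>0$. For $\eta\in\mathbb R^n$ let $w=w_\eta$ solve

$$\min\Big\{\frac12\|w\|^2+\frac12\sum_j\frac{\mu_j}{g''(\tau_j)}w'(\tau_j)^2-\eta^TAw\ \Big|\ w\in X,\ w(\tau_j)=0\text{ for all }j\Big\}.\tag{11}$$

If $g''(\tau_j)=0$, the corresponding term stands for the constraint $w'(\tau_j)=0$. We define

$$V(\lambda)\eta=Aw_\eta.$$

The sum in (11) is the familiar curvature term of semi-infinite programming [4]. Here we also use it at degenerate contact points.

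Put $\zeta=w-A^*\eta$. The optimality conditions of (11) say that $\zeta$ annihilates the functions vanishing near the nodes and that, in each window,

$$\begin{gathered}\langle\zeta,q\rangle=\sigma(q):=\sum_j\big(u_jq(\tau_j)+v_jq'(\tau_j)\big)\quad\text{for }q\text{ supported in }J,\\ w(\tau_j)=0,\qquad\mu_jw'(\tau_j)+g''(\tau_j)v_j=0,\end{gathered}\tag{12}$$

for some numbers $u_j,v_j$. From (11), $V(\lambda)$ is symmetric and

$$\|w\|^2\le\eta^TV(\lambda)\eta\le\|A\|\,|\eta|\,\|w\|.\tag{13}$$

For $|\eta|=1$ it follows that $\|w\|\lesssim1$ and $|\sigma(q)|\lesssim\|q\|_{W^{r,2}(J)}$. As in (6),

$$w(t)=(A^*\eta)(t)+\pi_w(t)+\sigma\big(E(t-\cdot)\big)\quad\text{on }J,\tag{14}$$

where the polynomial $\pi_w$ has bounded coefficients.

**Lemma 4.1** *If $x(\cdot)$ is differentiable at $\lambda$, then $w_\eta=x'(\lambda)\eta$. Hence $V(\lambda)=F'(\lambda)$ almost everywhere near $\lambda^*$.*

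**Proof.** We verify (12) for $w=x'(\lambda)\eta$. Let $g_\epsilon,\mu_\epsilon$ correspond to $\lambda+\epsilon\eta$. By (5), $\sigma(q):=\frac{d}{d\epsilon}\mu_\epsilon(q)|_{\epsilon=0}$ exists for $q\in W^{r,2}(J)$, and these functionals represent $\zeta$.

The function $\epsilon\mapsto g_\epsilon(\tau_j)\ge0$ vanishes at $0$, so $w(\tau_j)=0$. In the same way, $\sigma(q)=0$ if $q\ge0$ vanishes at the nodes. Any polynomial with double zeros at the nodes is a difference of two such functions on $J$. Thus $\sigma$ has the form in (12) on polynomials, and by density everywhere.

Finally, let $q$ be a polynomial equal to one at $\tau_j$ and to zero at the other nodes. Since $g_\epsilon'=0$ on the support of $\mu_\epsilon$,

$$0=\mu_\epsilon(qg')+\mu_\epsilon\big(q(g_\epsilon-g)'\big).$$

Here $qg'\in W^{r,2}(J)$ and $\mu(qg')=0$. Also, $(g_\epsilon-g)'/\epsilon\to w'$ uniformly and $\mu_\epsilon\to\mu$ weakly. Dividing by $\epsilon$ and passing to the limit gives $v_jg''(\tau_j)+\mu_jw'(\tau_j)=0$. $\square$

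For $r=1$ we work only at points where $x(\cdot)$ is differentiable, and put $w=x'(\lambda)\eta$, $\zeta=w-A^*\eta$ and $V(\lambda)=F'(\lambda)$. As above, $w=0$ on $K(\lambda)$, and $\zeta$ annihilates the functions vanishing near $K(\lambda)$. Inequality (13) follows from (9).

### 4.2 Regularity and Splitting of the Remainder

**Lemma 4.2** *Near $\lambda^*$, the matrices $V(\lambda)$ and all elements of $\partial F(\lambda)$ are uniformly positive definite. The solution of (3) is unique.*

**Proof.** Let $r\ge1$. Choose $q_i\in X$ vanishing near $K^*$ such that $Aq_i$ is the $i$th unit vector. Then $\langle\zeta,q_i\rangle=0$, that is, $\langle w,q_i\rangle=\eta_i$. Hence $\|w\|\gtrsim|\eta|$, and (13) applies.

Let $r=0$, and write $\mathbf a=(a_1,\dots,a_n)^T$. Let $\Pi$ be the pointwise projection onto $[\phi(t),\psi(t)]$. Wherever $F'$ exists, dominated convergence gives

$$F'(\lambda)\eta=\int\mathbf a\,\Pi'(z;\mathbf a^T\eta)\,dt.$$

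So $F'(\lambda)$ dominates the Gram matrix of $\mathbf a$ on the set $\{\phi+\delta|\mathbf a|<z^*<\psi-\delta|\mathbf a|\}$. As $\delta\downarrow0$, these sets increase to $[a,b]\setminus K^*$, where the Gram matrix is positive definite.

The bounds pass to limits and convex combinations, and hence to $\partial F$. Thus $F$ is strongly monotone near $\lambda^*$. The solution set of (3) is convex, so it is a single point. $\square$

Let $r\ge1$. The symmetry of $V(\lambda)$ and the identity $A^*h=e-(\nu-\nu^*)$ give

$$\eta^T\mathcal R(\lambda,V(\lambda))=\langle A^*\eta,e\rangle-\langle w,A^*h\rangle=\langle w,\nu-\nu^*\rangle-\langle\zeta,e\rangle.\tag{15}$$

For $r\ge2$ we have $\mu(w)=0$ and $\sigma(g)=0$ in each window. The remainder therefore splits as

$$\eta^T\mathcal R(\lambda,V(\lambda))=\sum_JR_J,\qquad R_J=\sigma(g^*)-\mu^*(w).\tag{16}$$

The sign change made in an upper window does not affect these bilinear expressions.

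### 4.3 The Semismoothness Estimate

**Lemma 4.3** *If $r\le1$, then $\mathcal R(\lambda,V)=o(\delta)$ uniformly over $V\in\partial F(\lambda)$.*

**Proof.** It suffices to take $V=F'(\lambda)$ at points where $x(\cdot)$ is differentiable.

For $r=0$, the remainder is the integral of $\mathbf a\,[\Pi(z)-\Pi(z^*)-\Pi'(z;z-z^*)]$. The integrand is bounded by $\delta|\mathbf a|^2$. It vanishes unless $0<|z^*-\phi|\le\delta|\mathbf a|$ or $0<|z^*-\psi|\le\delta|\mathbf a|$, and these sets decrease to the empty set.

For $r=1$, fix $\eta$ and let $\lambda_k\to\lambda^*$ with $\delta_k>0$. Pass to a subsequence along which $h_k/\delta_k\to\hat h$, $e_k/\delta_k\rightharpoonup\hat e$ and $w_k\rightharpoonup\hat w$. The last two limits are also uniform. We may further assume that $K(\lambda_k)$ converges in the Hausdorff sense to a possibly empty set $\hat K\subset K^*$.

Clearly $\hat w=0$ on $\hat K$. If lower contact points $s_k\in K(\lambda_k)$ tend to $s$, then $e_k(s_k)\le0\le e_k(s)$, so $\hat e(s)=0$. Upper contact points are treated in the same way. Thus $\hat e=0$ on $\hat K$.

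A function vanishing near $\hat K$ is annihilated by $\nu_k$ and $\zeta_k$ for large $k$. It is therefore annihilated by $\nu^*$, by $\hat\nu=\hat e-A^*\hat h$ and by $\hat\zeta=\hat w-A^*\eta$. By truncation in $W^{1,2}$, the same holds for every function vanishing on $\hat K$. In particular $\langle\hat\nu,\hat e\rangle=0$, and (9) gives

$$\limsup\|e_k/\delta_k\|^2\le\langle A^*\hat h,\hat e\rangle=\|\hat e\|^2.$$

So $e_k/\delta_k\to\hat e$ strongly. After division by $\delta_k$, (15) tends to $\langle\hat w,\hat\nu\rangle-\langle\hat\zeta,\hat e\rangle=0$. $\square$

From now on let $r\ge2$ and $|\eta|=1$. An arc window has at most $r$ nodes. Hence the middle third of $[\alpha,\beta]$ contains an open interval of length $(\beta-\alpha)/(3r+3)$ without nodes. We cut the window there into two *halves*. A cutoff function shows that Lemma 2.4(i) and the bound on $\sigma$ hold for each half separately.

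In a point window or a half, we translate so that $\mu^*$ is a mass $\kappa\ge0$ at $0$. Let $\tau_1,\dots,\tau_p$ be the nodes in that window or half. For polynomials $q$ of bounded degree with bounded coefficients,

$$\mu(q)=\kappa q(0)+O(\delta),\qquad\sigma(q)=O(1);\qquad\text{also}\quad\|w\|_{C^{r-1}(J)}\lesssim1.\tag{17}$$

If $\kappa>0$, then $p\ge1$. In particular, each half of an arc window has $1\le p\le r-1$.

Suppose that $1\le p\le r-1$. Let $T$ be the multiset containing each node twice, and let $T^-$ be $T$ with one copy of $\tau_1$ removed. Define

$$\omega(s)=\prod_j(s-\tau_j),\qquad\omega_j(s)=\frac{\omega(s)}{s-\tau_j},\qquad\xi_j=\sigma(\omega\omega_j),\qquad\xi_0=\sigma(\omega_1^2),$$

$$G_j=g[T,\tau_j],\qquad W_j=w[\tau_1,\dots,\tau_p,\tau_j],\qquad W=w[\tau_1,\dots,\tau_p,0],$$

and $Y=\mu^*(w)=\kappa\omega(0)W$. By (17), the numbers $\xi_0,\xi_j,W_j,W$ are bounded.

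The functional $\sigma$ depends only on the Hermite interpolant on $T$. Writing this interpolant in Newton form, with the two copies of $\tau_1$ last, we obtain

$$\sigma(q)=\xi_1\,q[T]+\xi_0\,q[T^-]+\sum_{k=0}^{2p-3}b_k\,q[S_k].\tag{18}$$

Here $S_k\subset T^-$ has $k+1$ elements, and the $b_k$ are bounded and independent of $q$. Let $\ell_1\le\ell_2\le\cdots$ be the moduli of the nodes in increasing order.

**Lemma 4.4** *Let $1\le p\le r-1$.*

*(a) $G_j\ge0$ and $2G_j\xi_j=-\kappa\omega_j(0)W_j+O(\delta)$.*

*(b) If $\kappa>0$, then $\ell_1^2\lesssim\delta$ and $|\omega(0)|\lesssim\delta$. In that case also $\ell_1\ell_2\lesssim\delta$ if $p\ge2$, and $|\omega(0)|\lesssim\delta\ell_3$ if $p\ge3$.*

*(c) If $\kappa=0$, or $p\le r-2$, or $p\ge3$, then $2G_j\tau_j\xi_j=Y+O(\delta|\tau_j|)$.*

*(d) $|g^*[S]|\lesssim\delta$ for every nonempty $S\subset T$. If $p\le r-2$ or $r$ is even, then $G_j\ge g^*[T,\tau_j]-O(\delta)$.*

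**Proof.** (a) We have

$$g''(\tau_j)=2G_j\omega'(\tau_j)^2,\qquad w'(\tau_j)=\omega'(\tau_j)W_j,\qquad\xi_j=v_j\omega'(\tau_j)^2.$$

So $G_j\ge0$, and (12) gives $2G_j\xi_j=-\mu_j\omega'(\tau_j)W_j=-\mu(\omega_j)W_j$. Now use (17).

(b) Apply (17) to $1$, $s^2$ and $\omega$. This gives $\mu(1)\ge\kappa/2$, $\mu(s^2)\lesssim\delta$ and the first two bounds. Let $q$ be the monic quadratic vanishing at two nodes of smallest modulus. Then $|q(\tau_j)|\le4\tau_j^2$ for all $j$, so

$$\kappa\ell_1\ell_2\le4\mu(s^2)+O(\delta)\lesssim\delta.$$

The last bound follows, since the nodes are bounded.

(c) Multiply (a) by $\tau_j$ and use $-\tau_j\omega_j(0)=\omega(0)$. It remains to bound $\kappa\omega(0)(W_j-W)$. This is zero if $\kappa=0$ or $\tau_j=0$. Otherwise

$$W_j-W=\tau_j\,w[\tau_1,\dots,\tau_p,0,\tau_j].$$

For $p\le r-2$ this divided difference is bounded. For $p\ge3$ its points span an interval of length at least $\ell_3$, so one step of the recurrence for divided differences bounds it by $O(1/\ell_3)$. In both cases (b) completes the proof.

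(d) Since $g[S]=0$, we have $g^*[S]=-e[S]$, a divided difference of order at most $2r-3$. Also $G_j=g^*[T,\tau_j]+e[T,\tau_j]$. Apply Lemma 2.4(ii) and (iii). $\square$

We can now prove the central estimate.

**Proposition 4.5** *If $r\ge2$, then $\mathcal R(\lambda,V)=O(\delta^{1+\gamma})$ for $V=V(\lambda)$ and uniformly over $V\in\partial F(\lambda)$.*

**Proof.** By Lemma 4.1 and (16), it suffices to show that $R_J=O(\delta^{1+\gamma})$ in each window. If $J$ has no nodes, then $\sigma=0$ and $\mu^*=0$, so $R_J=0$. By Lemmas 2.3 and 2.4(iv), the following six cases cover the remaining possibilities.

*Case 1: a point window with one node $\tau$.* Here

$$R_J=u_1g^*(\tau)+v_1g^{*\prime}(\tau)-\kappa w(0),$$

and $u_1=\sigma(1)$ and $v_1=\sigma(s-\tau)$ are bounded.

Let $\kappa>0$. By (17), $\mu_1=\kappa+O(\delta)$ and $\tau=O(\delta)$. Lemma 2.4(ii) then gives $e''=O(\delta)$, and (14) shows that $w''$ is bounded. By (12),

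$$\kappa w(0)=-\tau\mu_1w'(\tau)+O(\delta^2)=\tau v_1g''(\tau)+O(\delta^2).$$

Moreover $g^*(\tau)=O(\delta^2)$ and $g^{*\prime}(\tau)=\tau g^{*\prime\prime}(\tau)+O(\delta^2)$. Hence $R_J=-\tau v_1e''(\tau)+O(\delta^2)=O(\delta^2)$.

Let $\kappa=0$. Then $M\le2r-2$, $\mu_1=O(\delta)$, and again $e''=O(\delta)$. From $g^{*\prime}(\tau)=-e'(\tau)$ and (8) we get $|\tau|^{M-1}\lesssim\delta$, and so $g^*(\tau)\lesssim\delta|\tau|$. By (8) and (12),

$$|v_1g^{*\prime}(\tau)|\lesssim|\tau v_1|\,g^{*\prime\prime}(\tau)\lesssim|\tau|\big(\mu_1|w'(\tau)|+\delta\big)\lesssim\delta|\tau|.$$

Thus $R_J=O(\delta^{1+1/(M-1)})$.

In the next two cases $J$ is a point window and $2\le p\le r-1$. Number the nodes so that $\rho:=|\tau_1|$ is the largest modulus, and put $N=M-2p\ge0$. Lemmas 3.2(a) and 4.4(d), applied to $T^-$, give

$$\rho^{N+2}\lesssim\delta.\tag{19}$$

For $q=g^*$, the sum in (18) is therefore $O(\rho^{N+3})=O(\delta\rho)$, and

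$$R_J=\xi_1g^*[T]+\xi_0g^*[T^-]-Y+O(\delta\rho).\tag{20}$$

Since $\omega\omega_j-\omega\omega_1=(\tau_j-\tau_1)\omega_1\omega_j$, we also have

$$\xi_j-\xi_1=(\tau_j-\tau_1)\big(\xi_0+O(\rho)\big).\tag{21}$$

*Case 2: a point window with $2\le p\le r-1$, where $\kappa=0$ or $M\ne4$.* We first show that $Y=O(\delta\rho)$. This is trivial for $\kappa=0$, and it follows from Lemma 4.4(b) for $p\ge3$.

In the remaining situation $p=2$ and $\kappa>0$. The value $M=5$ is excluded by Lemma 2.3, so $M\ge6$, $r\ge4$ and $N\ge2$. Then $G_2\lesssim\rho^N+\delta$, and $|\tau_2|\rho\lesssim\delta$ by Lemma 4.4(b). Lemma 4.4(c) with $j=2$ gives $Y=O(\delta\rho)$. Note that Lemma 4.4(c) is applicable throughout Case 2.

Next, $\rho^N\lesssim G_j+\delta$ for all $j$. This follows from Lemmas 3.2(a) and 4.4(d), unless $r$ is odd and $p=r-1$. In that event $N=0$, and it follows from $e^{(2r-2)}=O(\delta^{1/2})$. Lemma 4.4(c) now yields

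$$\rho^N|\tau_j\xi_j|\lesssim\delta\rho\qquad\text{for all }j.\tag{22}$$

In particular, $|\xi_1g^*[T]|\lesssim\rho^{N+1}|\xi_1|\lesssim\delta\rho$.

The second term of (20) is $O(\rho^{N+2}|\xi_0|)$. If $\tau_j/\tau_1\ge-\epsilon_0$ for all $j$, then $\rho^{N+1}\lesssim|g^*[T]|\lesssim\delta$, and this term is $O(\delta\rho)$. Otherwise some $j$ satisfies $|\tau_j|\ge\epsilon_0\rho$ and $|\tau_j-\tau_1|\ge\rho$. Then (19), (21) and (22) give

$$\rho^{N+2}|\xi_0|\lesssim\rho^{N+1}(|\xi_1|+|\xi_j|)+\rho^{N+3}\lesssim\delta\rho.$$

Thus $R_J=O(\delta\rho)$. Since $N+2\le M-2\le1/\gamma$, (19) gives $R_J=O(\delta^{1+\gamma})$.

*Case 3: a point window with $M=4$, $p=2$ and $\kappa>0$.* Here $r\ge3$, $\gamma\le1/3$ and $\rho\lesssim\delta^{1/2}$. We show that the second and third terms of (20) cancel to leading order.

Put $c=g^{*(4)}(0)/24$. Then $g^*[T]=2c(\tau_1+\tau_2)+O(\rho^2)$, so Lemma 4.4(d) gives $\tau_2=-\tau_1+O(\delta)$. Consequently

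$$g^*[T^-]=c(\tau_1^2+2\tau_1\tau_2+3\tau_2^2)+O(\rho^3)=2c\tau_1^2+O(\delta^{3/2}),$$

and $Y=-\kappa\tau_1^2W+O(\delta^{3/2})$. Also $G_j=c+O(\delta^{1/2})$. Lemma 4.4(a) then shows that $\xi_1,\xi_2=O(\delta^{1/2})$ and

$$2c\xi_1=\kappa\tau_2W_1+O(\delta),\qquad2c\xi_2=\kappa\tau_1W_2+O(\delta).\tag{23}$$

We claim that $W_j=W+O(\delta^{1/2})$. For $r\ge4$ this follows from the bound on $w'''$. For $r=3$, (14) writes $w''(t)$ as a uniformly Lipschitz function plus a multiple of $\sigma((t-\cdot)_+^3)$. Expand the latter by (18). The divided differences of order at most two are uniformly Lipschitz in $t$. The one of order three is bounded and has coefficient $\xi_1$. So the oscillation of $w''$ on $[-\rho,\rho]$ is $O(\rho+|\xi_1|)=O(\delta^{1/2})$, and (10) proves the claim.

Subtracting the two equations in (23) and using (21), we obtain $(\tau_1-\tau_2)(2c\xi_0+\kappa W)=O(\delta)$. Hence $\tau_1(2c\xi_0+\kappa W)=O(\delta)$. Since $\xi_1g^*[T]=O(\delta^{3/2})$, (20) becomes

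$$R_J=\tau_1^2(2c\xi_0+\kappa W)+O(\delta^{3/2})=O(\delta^{3/2}).$$

*Case 4: a point window with $p=r\ge4$.* Now $r$ is even and $M=2r-1$. Define $\rho$ and $T^-$ as before. The multiset $T^-$ has $2r-1$ elements, and $g[T^-]=0$. Lemmas 3.2(a) and 2.4(iii) give

$$\rho\lesssim g^*[T^-]=-e[T^-]\lesssim\delta.$$

Let $\chi$ be a fixed smooth cutoff equal to one near $[-1,1]$. Then

$$|\sigma(g^*)|=|\sigma(\chi(\cdot/\rho)g^*)|\lesssim\|\chi(\cdot/\rho)g^*\|_{W^{r,2}}\lesssim\rho^{r-1/2}.$$

Since $w$ has $r$ zeros in $[-\rho,\rho]$, we also have $|w(0)|\lesssim\rho^{r-1}$. Thus $R_J=O(\delta^2)$.

*Case 5: $r=2$, and $J$ has two nodes $\tau_1<\tau_2$.* This includes every arc window for $r=2$. By Lemma 2.4(iv), condition (P) holds and $g^*$ has the form (7).

Between the nodes, $g$ is a cubic with two double zeros, so it vanishes. Hence $g$ has the form (7) with end points $\tau_1,\tau_2$. Comparing the two leading coefficients of $g$ and $g^*$ near each end of $J$ gives $\tau_1=\alpha+O(\delta)$ and $\tau_2=\beta+O(\delta)$.

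As $g''(\tau_j)=0$, (12) gives $w(\tau_j)=w'(\tau_j)=0$. So $w$ vanishes between the nodes, and on each side it is a cubic with bounded coefficients. It follows that $w(\alpha)$ and $w(\beta)$ are $O(\delta^2)$. The numbers $u_j,v_j$ are, up to sign, the jumps of $w'''$ and $w''$, so they are bounded. Finally $|g^*(\tau_j)|+|g^{*\prime}(\tau_j)|\lesssim\delta^2$. Thus $R_J=O(\delta^2)$.

*Case 6: an arc window with $r\ge4$.* By reflection it suffices to treat the left half, with $\alpha=0$. There $g^*=c_-(-s)_+^{2r-1}$ and $\kappa>0$. Since $r\ge4$ is even, all parts of Lemma 4.4 apply.

If there is a negative node, let $\tau_1=-\rho$ be the leftmost one. Otherwise put $\rho=0$. Choose $i$ with $|\tau_i|=\ell_1\lesssim\delta^{1/2}$, and put

$$\Delta=|g^*[T]|\lesssim\delta,\qquad\Gamma=g^*[T,\tau_i]\ge0.$$

If $\rho=0$, then $\Gamma=0$. If $\rho>0$, Lemma 3.2(b) gives $\Gamma\lesssim\Delta/\rho\lesssim\delta/\rho$.

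We first prove that $Y=O(\delta^{5/4})$. By Lemma 4.4(c),

$$|Y|\lesssim\big(\Gamma+|e[T,\tau_i]|\big)\ell_1+\delta^{3/2}.\tag{24}$$

Suppose that $p\le r-2$. Then $e[T,\tau_i]=O(\delta)$ and $\Gamma\lesssim\rho^{2r-2p-1}\lesssim\rho^3$. Together with $\rho\Gamma\lesssim\delta$, this gives $\Gamma\lesssim\delta^{3/4}$, and (24) proves the claim.

Suppose that $p=r-1\ge3$. If $\ell_3\le\delta^{1/4}$, the claim follows from Lemma 4.4(b). So let $\ell_3>\delta^{1/4}$. The nodes then span an interval of length at least $\ell_3/2$. One step of the recurrence and Lemma 2.4(ii) give $|e[T,\tau_i]|\lesssim\delta/\ell_3\le\delta^{3/4}$. If $\rho=0$ or $\rho\ge\delta^{1/4}$, then also $\Gamma\lesssim\delta^{3/4}$, and (24) again proves the claim.

There remains $0<\rho<\delta^{1/4}<\ell_3$. Then $\tau_1$ is one of the two nodes of smallest modulus, so $\rho\ell_1\lesssim\delta$. The node of modulus $\ell_3$ is positive, so Lemma 3.2(b) gives $\Gamma\lesssim\rho^3/\ell_3^2$. Taking the geometric mean with $\Gamma\lesssim\delta/\rho$ yields $\Gamma\lesssim\delta^{1/2}\rho/\ell_3$. Hence $\Gamma\ell_1\lesssim\delta^{3/2}/\ell_3\le\delta^{5/4}$, and the claim is proved.

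We now estimate $\sigma(g^*)$, which vanishes if $\rho=0$. Let $\rho>0$. By Lemmas 3.2(b) and 4.4(d),

$$\Delta\asymp\rho\,g^*[T,\tau_1]\lesssim\rho(G_1+\delta).$$

Lemma 4.4(c) then gives $\Delta|\xi_1|\lesssim|Y|+\delta\rho$. For nonempty $S\subset T^-$, Lemma 3.2(b) gives $|g^*[S]|\lesssim\rho\Delta\lesssim\delta\rho$. By (18), the contribution of this half to $R_J$ is $O(\delta^{5/4}+\delta\rho)$.

If $i=1$, then $\rho\lesssim\delta^{1/2}$. Otherwise $|\tau_i|\le\rho$, and

$$\rho^{2r-4}\asymp|g^*[\tau_1,\tau_1,\tau_i,\tau_i]|\lesssim\delta.$$

Since $2r-4\ge4$, in either case $R_J=O(\delta^{1+1/(2r-4)})$. This completes the proof. $\square$

**Theorem 4.6** *Let $X$ and $C$ be as in Section 2, and let Assumption 2.1 hold. Then $\lambda^*$ is the only solution of (3), and the following hold for all $\lambda^0$ sufficiently close to $\lambda^*$.*

*(a) If $r\le1$, then (4) with any $V_k\in\partial F(\lambda^k)$ is well defined and converges Q-superlinearly to $\lambda^*$.*

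*(b) If $r\ge2$ and Assumption 2.2 holds, then (4) with $V_k=V(\lambda^k)$, or with any $V_k\in\partial F(\lambda^k)$, is well defined and converges to $\lambda^*$. There is a constant $c$ such that*

$$|\lambda^{k+1}-\lambda^*|\le c\,|\lambda^k-\lambda^*|^{1+\gamma},$$

*where $\gamma=1/(2r-3)$ under (P) and $\gamma=1/(M_0-1)$ under (S).*

**Proof.** Lemma 4.2 gives uniqueness and uniformly bounded inverses. Lemma 4.3 and Proposition 4.5 give the remainder estimates. Apply Proposition 3.1. $\square$

Strong monotonicity gives $\delta\lesssim|Ae|\lesssim\|e\|\lesssim\delta$. Hence $x(\lambda^k)$ converges to $x^*$ in $X$ with the same order.

**Illustration to problem (1).** Let $r\ge2$, and let the obstacles be polynomials of degree at most $2r-1$ between the knots. The hypotheses of Theorem 4.6(b) were verified in Section 2. The local order is thus at least $2$ for cubic splines and at least $4/3$ for quintic splines. In the second formulation for $r=2$, both the projection and (11) decouple over the knot intervals. Each interval involves at most two components of $\lambda$, so $V(\lambda)$ is tridiagonal.

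### 4.4 Sharpness

Both examples use the following setting. Let $r\ge2$, take the knots $-1,0,1$, and put

$$X=\{x\in W^{r,2}[-1,1]\mid x^{(j)}(\pm1)=0,\ j<r\},\quad Q=0,\quad Ax=x(0),\quad x^0=0,\quad d=0.$$

The reproducing kernel $k(s,t)$ of $X$ is the Green function of $(-1)^r(d/ds)^{2r}$ with clamped ends. It is of class $C^{2r-2}$, and it is a polynomial on each side of the diagonal. The representer $a_1=k(\cdot,0)$ is even.

Put $U(s)=k(s,s)^{-1/2}$ and $H=Ua_1$. The function $H$ is analytic on $[0,1)$. By the Cauchy–Schwarz inequality, $|H(s)|<H(0)=\|a_1\|$ for $s\ne0$. So every sufficiently small $s_0>0$ satisfies $H(s_0)>0$ and $H'(s_0)\ne0$. Fix such a point.

Let $\phi\le0$ be smooth and vanish only at $s_0$, and let $\psi(s)=-\phi(-s)$. Then $\lambda^*=0$, $x^*=0$ and $K^*=\{\pm s_0\}$. Assumption 2.1 holds, and $F$ is odd.

As $t\downarrow0$, the sets $C/t$ increase, and their union is dense in $\{v\mid v(s_0)\ge0,\ v(-s_0)\le0\}$. Hence $x(-t)/t=P_{C/t}(-a_1)$ converges in $X$ to the projection of $-a_1$ onto this cone. That projection is

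$$v_0=-a_1+\frac{a_1(s_0)}{k(s_0,s_0)}\,k(\cdot,s_0).$$

Indeed, $v_0$ is the projection onto $\{v\mid v(s_0)\ge0\}$, and $v_0(-s_0)<0$ because $k(-s_0,s_0)<k(s_0,s_0)$. Direct calculation gives

$$v_0'(s_0)=-\frac{H'(s_0)}{U(s_0)}\ne0,\qquad\lim_{\lambda\to0}\frac{F(\lambda)}\lambda=c_1:=\|a_1\|^2-H(s_0)^2>0.$$

For small $t>0$, the function $x(-t)$ therefore touches only the lower obstacle, and $\mu\ne0$. The contact points $\tau$ tend to $s_0$ and satisfy

$$\phi'(\tau)=t\big(v_0'(s_0)+o(1)\big)\ne0.\tag{25}$$

**Proposition 4.7** *Let $M$ be even, $2\le M\le2r-2$, and let $\phi(s)=-(s-s_0)^M$. For every sufficiently small $\lambda^0\ne0$, the ratio $|\lambda^{k+1}|/|\lambda^k|^{1+1/(M-1)}$ tends to a finite positive limit. Hence neither exponent in Theorem 4.6(b) can be increased.*

**Proof.** This example satisfies (P), and it satisfies (S) with $M_0=M$. Put $\gamma=1/(M-1)$. By (25), all nodes of $x(-t)$ lie on one side of $s_0$, at distance comparable to $t^\gamma$. On their convex hull, Lemma 2.4(ii) gives $g''=-\phi''+O(t)>0$. So there is exactly one node $\tau$, and $x(-t)=-ta_1+\mu_1k(\cdot,\tau)$.

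The equations $g(\tau)=g'(\tau)=0$ yield

$$\mu_1=U(\tau)^2\big(\phi(\tau)+ta_1(\tau)\big),\qquad t=-\frac{(U\phi)'(\tau)}{H'(\tau)}.$$

The last expression is analytic in $\tau$ and has a zero of order $M-1$ at $s_0$. Thus $\tau-s_0$ is an analytic function of $t^\gamma$ with a nonzero linear term. Furthermore,

$$\frac{F(-t)}{-t}=\|a_1\|^2-H(\tau)^2-\frac{(HU\phi)(\tau)}t=c_1-\Big(2-\frac1M\Big)H(s_0)H'(s_0)(\tau-s_0)+\cdots.$$

Since $F$ is odd, $F(\lambda)=\lambda\Phi(|\lambda|^\gamma)$ with $\Phi$ analytic, $\Phi(0)=c_1$ and $\Phi'(0)\ne0$. For small $\lambda\ne0$ the map $x(\cdot)$ is continuously differentiable, so all admitted matrices equal $F'(\lambda)$. The Newton step is

$$\lambda^+=\frac{\gamma\Phi'(0)}{c_1}\,\lambda|\lambda|^\gamma\,(1+o(1)).$$

This proves the assertion. The choice $M=2r-2$ gives the exponent for (P). $\square$

The next result shows that smoothness of the obstacles cannot replace Assumption 2.2.

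**Proposition 4.8** *Let $r=2$, let $s_0$ be sufficiently small, and let $\phi$ be the $C^\infty$ function given by*

$$\phi(s_0+u)=-\exp(-u^{-2})\big(2+\sin(u^{-3})\big),\qquad\phi(s_0)=0.$$

*Then (4), with suitable $V_k\in\partial F(\lambda^k)$, has cycles of period two in every neighborhood of $\lambda^*=0$.*

**Proof.** The critical points of $\phi$ include $s_0$ and accumulate at $s_0$ from both sides. By (25), none of them is a contact point of $x(-t)$ for small $t>0$.

Fix a small $\bar t>0$. Choose critical points $s'<s_0<s''$ such that $K(-\bar t)$ misses $[s',s'']$. Consider the set of $t\in(0,\bar t]$ for which $\mu$ charges $(s',s'')$, and the set for which it charges the complement of $[s',s'']$. Both are relatively open, because $\mu$ depends weakly continuously on $t$. Both are nonempty, and together they cover $(0,\bar t]$. So their intersection contains an interval.

Choose $t$ in that interval such that $x(\cdot)$ is differentiable at $-t$. Then $w=x'(-t)$ vanishes at two contact points in $(0,2s_0)$, and $w'$ vanishes between them. Hence $|w(0)|\le(2s_0)^{3/2}\|w\|$. By (9), $\|w\|^2\le w(0)=F'(-t)$. It follows that $F'(-t)\le8s_0^3$.

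On the other hand, $c_1$ is the maximum of $v(0)^2/\|v\|^2$ over nonzero $v\in X$ with $v(s_0)=0$. Testing with $(s-s_0)(1-s^2)^2$ shows that $c_1$ is at least an absolute constant times $s_0^2$. Thus $8s_0^3<c_1/4$ for small $s_0$.

We have found negative $\lambda$ arbitrarily near $0$ with $F'(\lambda)<F(\lambda)/(2\lambda)$. There are also such points with the opposite strict inequality, because $F(\lambda)/\lambda$ is the mean of $F'$ over $[\lambda,0]$ and tends to $c_1$. The map $\partial F$ is upper semicontinuous and has intervals as values. Therefore $F(\lambda)/(2\lambda)\in\partial F(\lambda)$ for some $\lambda$ between a point of each kind. With this choice the Newton step sends $\lambda$ to $-\lambda$. Since $F$ is odd, the same choice sends $-\lambda$ back to $\lambda$. $\square$

### 4.5 Globalization

A standard safeguard removes the restriction on the starting point.

**Algorithm 4.9** Choose $\lambda^0\in\mathbb R^n$. While $F(\lambda^k)\ne d$, do the following.

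*(S.1)* Compute the Newton point $\lambda^+$ from (4), if the chosen matrix is defined and nonsingular.

*(S.2)* If $\lambda^+$ exists and $|F(\lambda^+)-d|\le\frac12|F(\lambda^k)-d|$, set $\lambda^{k+1}=\lambda^+$.

*(S.3)* Otherwise set $\lambda^{k+1}=\lambda^k-\|A\|^{-2}(F(\lambda^k)-d)$.

**Corollary 4.10** *Under the hypotheses of Theorem 4.6(a) or (b), Algorithm 4.9 converges to $\lambda^*$ from every starting point, with the rate stated there.*

**Proof.** Write $\varrho_k=F(\lambda^k)-d$. For a step (S.3), inequality (9) gives $\varrho_k^T(\varrho_k-\varrho_{k+1})\ge|\varrho_k-\varrho_{k+1}|^2$, and so $|\varrho_{k+1}|\le|\varrho_k|$. Hence $\varrho_k\to0$ if infinitely many Newton points are accepted. Otherwise all late steps are gradient steps. Each lowers $\theta(\lambda)-d^T\lambda$ by at least $|\varrho_k|^2/(2\|A\|^2)$. This function is bounded below, so again $\varrho_k\to0$.

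Monotonicity of $F$ and its strong monotonicity near $\lambda^*$ give $|F(\lambda)-d|\gtrsim\min\{|\lambda-\lambda^*|,1\}$ for all $\lambda$. So $\lambda^k\to\lambda^*$. By Theorem 4.6 and the Lipschitz continuity of $F$, the test in (S.2) is eventually always passed. $\square$

## 5 Open Problems

Our analysis assumes that $P_C$ is evaluated exactly. For $r=2$ this reduces to one small problem per knot interval. For $r\ge3$ the formulation of Section 2 couples the intervals, and an inexact version of (4) with a bound on the total work would be useful.

Theorem 4.6(b) does not cover analytic obstacles of higher degree whose contact order exceeds $2r-2$. The cycles in Proposition 4.8 rely on infinitely many oscillations, so they do not exclude superlinear convergence for such obstacles. Contact at a knot, which occurs when a data point lies on the boundary of the strip, also remains to be treated.
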